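# Analytic Cuts Give an Exponential Speed-Up over Cut-Free Tableaux with Global Caching, for Every Fixed Bracketing of the Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that global caching cannot replace analytic cuts. There are sets of clauses, of total length $N$ and with at most 21 literals per clause, that have resolution refutations with $O(N)$ steps. They therefore have closed tableaux of size $O(N)$ if cuts on concept names and caching of subsets of labels are allowed. Yet, whichever single binary bracketing is chosen for each clause, every cut-free closed tableau with the same caching has $2^{N^{\Omega(1)}}$ nodes. These clause sets are obtained probabilistically. For an explicit family with wide clauses, such a bound holds even when $N^{\Omega(1)}$ bracketings of each clause are supplied. The lower bounds apply to Nguyen's calculus for the description logic $\mathcal{SHI}$ and to the dag-like cut-free sequent calculus.

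**Keywords:** description logics, tableaux, global caching, analytic cut, resolution, proof complexity.

## 1 Introduction

Many reasoners for ontologies test a description logic knowledge base for satisfiability by building a tableau. Global caching turns the tableau from a tree into a graph, so that a set of formulas need not be examined twice. This technique yields worst-case optimal procedures for many description logics.

A *cut* branches on a formula and its negation. It is *analytic* if the formula comes from the input. Goré and Nguyen [11] used such cuts to handle inverse roles in their ExpTime procedure for $\mathcal{SHI}$. Because cuts enlarge the search space, later work removed them: Goré and Widmann [12] for converse PDL, and Nguyen [13] for $\mathcal{SHI}$ knowledge bases. The cut-free procedures are still worst-case optimal. In this paper we ask what they lose on individual inputs: can a knowledge base have a small refutation with analytic cuts but only huge cut-free ones, however well the cache is used?

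For tree-shaped tableaux, analytic cuts give superpolynomial savings [3, 8]. For graphs, the Boolean case is the question of Cook and Reckhow [7] (see also [15]) of whether the dag-like cut-free sequent calculus simulates resolution. The known answers depend on how disjunctions are written. Arai gave a polynomial simulation for clauses of bounded width [2] and a quasi-polynomial one in general [1]. These must be read with the convention that a clause can be taken apart in different ways at different places of a proof (see Remark 3.5). The closest result to ours is due to Papamakarios [14]. He proved a superpolynomial separation when a clause is one disjunction of unbounded arity. His formulas have linear-size cut-free proofs once they are suitably bracketed with binary disjunctions.

We prove an exponential separation that no choice of one bracketing per clause removes (Theorem 3.2). The clauses have bounded width, and the resolution refutations have bounded width and linear size. With wide clauses, the construction is explicit and tolerates a small power of the input length as the number of bracketings per clause (Theorem 3.3). In particular, the convention just mentioned is indispensable for both simulations.

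We use pebbling formulas [5], the dynamic satisfiability of Esteban, Galesi and Messner [10], and substitution of parities followed by a random restriction [4]. The plan of turning a gap in width into a gap in size is that of [14], where the gap is quadratic. There are two new ingredients. The first is a formula with resolution width at most 6 for which a cut-free tableau must retain polynomially many literals. The second is a padding construction that defeats every bracketing.

Section 2 fixes the notation and the calculi. Section 3 constructs the knowledge bases and states the results, Section 4 contains the proofs, and Section 5 concludes.

## 2 Notation and Closed Tableaux

Only the role-free part of $\mathcal{SHI}$ is needed. We write $x,y,z,\dots$ for concept names, or briefly *names*. A *literal* $\ell$ is a name or a negated name, and $\overline\ell$ is its complement. A *clause* is a finite set of literals on distinct names, and its *width* is its cardinality. A *CNF* is a finite set of non-empty clauses. Its *length* is the sum of their widths.

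A *resolution step* derives the clause $\eta_0\cup\eta_1$ from $\eta_0\cup\{x\}$ and $\eta_1\cup\{\neg x\}$, where $x$ does not occur in $\eta_0\cup\eta_1$. A *refutation* derives the empty clause. The width of a CNF or of a refutation is the largest width of a clause in it.

A *bracketing* of a clause is a concept built from its literals with the binary connective $\sqcup$, using each literal exactly once, in any order. We regard it as a binary tree: $C$ and $D$ are the *children* of $C\sqcup D$ and are *siblings* of each other. A *$K$-presentation* of a CNF $F$ is a set $P$ consisting of at least one and at most $K$ bracketings of each clause of $F$. The knowledge base
$$\mathit{KB}(P)=(\emptyset,\ \emptyset,\ \{a\!:\!C\mid C\in P\}),$$
with empty RBox and TBox, is satisfiable iff $F$ is. We omit the prefix "$a\!:$" below.

A *closed tableau* for $P$ is a finite rooted directed acyclic graph whose nodes are labeled by sets of concepts. The root has label $P$, and each node, with label $X$, is of one of the following kinds.

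| Rule | Condition | Successors |
|---|---|---|
| $(\bot)$ | $x,\neg x\in X$ for some name $x$ | none |
| $(\mathit{thin})$ | none | one, labeled by a subset of $X$ |
| $(\sqcup)$ | $C\sqcup D\in X$ | two, labeled by subsets of $X\cup\{C\}$ and $X\cup\{D\}$ |
| $(\mathit{cut})$ | the name $x$ occurs in $P$ | two, labeled by subsets of $X\cup\{x\}$ and $X\cup\{\neg x\}$ |

The tableau is *cut-free* if it does not use $(\mathit{cut})$. Its *size* is its number of nodes.

Nodes can be shared, and formulas can be kept or discarded at will. The definition thus covers every expansion order, global caching, caching of unsatisfiable subsets, and backjumping. Semantic branching is a form of cut and is not counted as cut-free.

Lower bounds for cut-free closed tableaux transfer to two other systems:

- A dag-like cut-free proof of the sequent $P\Rightarrow$ in Gentzen's LK is a cut-free closed tableau of the same size. Read it upwards, treating atoms in succedents as negative literals.
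- The rule that splits a clause of width $w$ into all its literals at once is simulated by $w-1$ applications of $(\sqcup)$ to any bracketing.

## 3 Hard Knowledge Bases for Cut-Free Tableaux

For distinct names $z_1,\dots,z_m$ with $m\ge1$, the *chain* $\mathit{Ch}(z_1,\dots,z_m)$ consists of the clauses
$$\{\neg y_{j-1},\,z_j,\,y_j\}\qquad(1\le j\le m).$$
Here $y_1,\dots,y_{m-1}$ are auxiliary names used for this chain only, and $\neg y_0$ and $y_m$ are omitted. For each $i\le m$, every clause of the chain meets the consistent set
$$T_i=\{z_i\}\cup\{y_j\mid 1\le j<i\}\cup\{\neg y_j\mid i\le j<m\}.$$

Fix $s\ge2$. The construction has three stages.

**The CNF $\Phi_s$.** Take the pyramid whose rows have $s+1,s,\dots,1$ vertices. Each vertex above the bottom row has the two adjacent vertices below it as predecessors. Give each vertex $v$ names $p_{v,1},\dots,p_{v,s}$. Let $\mathit{Ch}_v$ be their chain and $T_{v,i}$ its sets $T_i$. The clauses of $\Phi_s$ are:

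- all $\delta\in\mathit{Ch}_v$, for $v$ in the bottom row;
- $\{\neg p_{u,i},\neg p_{w,j}\}\cup\delta$, for $v$ with predecessors $u,w$, all $i,j\le s$ and all $\delta\in\mathit{Ch}_v$;
- $\{\neg p_{v,i}\}$, for the apex $v$ and all $i\le s$.

There are $\Theta(s^5)$ clauses, of width at most 5.

**The CNF $\Psi_s$.** Replace each name $x$ of $\Phi_s$ by two names $x_0,x_1$, and read $x$ as $x_0\oplus x_1$. For a clause $\gamma$, consider the $2^{|\gamma|}$ assignments to its $2|\gamma|$ new names that make $\gamma$ false. Each of them falsifies exactly one clause of width $2|\gamma|$ on these names. Let $\gamma^\oplus$ be the set of these clauses, and put
$$\Psi_s=\bigcup_{\gamma\in\Phi_s}\gamma^\oplus .$$
This union is disjoint. Let $V$ be the set of names of $\Psi_s$, and let $M=|\Psi_s|=\Theta(s^5)$. Each clause of $\Psi_s$ has between 2 and 10 names.

**Padding.** Let $U$ be a finite set. For $x\in V$ and $u\in U$, introduce a new name $x^u$, called a *copy* of $x$. The notation $\ell^u$ for literals is analogous. A *context* is a map $\sigma:V\to U$. It sends a literal $\ell$ on $x$ to $\sigma(\ell)=\ell^{\sigma(x)}$, and it acts on clauses literal by literal.

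A *box* $B$ for a clause $\alpha\in\Psi_s$ has a set $B_x\subseteq U$ with $|B_x|\ge2$ for each name $x$ of $\alpha$, together with a new name $g_B$ of its own. Its *padded clause* is
$$\mathit{pad}(B)=\{g_B\}\cup\{\ell^u\mid \ell\in\alpha\text{ is a literal on }x,\ u\in B_x\}.$$
The box *contains* $\sigma$ if $\sigma(x)\in B_x$ for all names $x$ of $\alpha$. In that case $\sigma(\alpha)\subseteq\mathit{pad}(B)$, and we call
$$J(\sigma,B)=\mathit{pad}(B)\setminus\sigma(\alpha)$$
the *junk* of $B$ for $\sigma$. No name $x^{\sigma(x)}$ occurs in junk for $\sigma$.

A *frame* $(\Sigma,\mathcal B)$ for $\Psi_s$ consists of a non-empty set of contexts and a finite set of boxes such that, for each $\sigma\in\Sigma$:

- **(F1)** every clause of $\Psi_s$ has a box containing $\sigma$;
- **(F2)** if distinct boxes $B,B'$ contain $\sigma$, then $J(\sigma,B)$ and $J(\sigma,B')$ have no name in common.

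Using further new names $e_\sigma$ and $h_{\sigma,B}$, we define the CNF $F(\Sigma,\mathcal B)$ to consist of:

1. $\mathit{pad}(B)$, for $B\in\mathcal B$;
2. the chain of the names $e_\sigma$, $\sigma\in\Sigma$;
3. $\{\neg e_\sigma\}\cup\delta$, for $\sigma\in\Sigma$, $\alpha\in\Psi_s$, and $\delta$ in the chain of those $h_{\sigma,B}$ for which $B$ is a box for $\alpha$ containing $\sigma$;
4. $\{\neg h_{\sigma,B},\overline\ell\}$, for $\sigma\in\Sigma$, $B$ containing $\sigma$, and $\ell\in J(\sigma,B)$.

The names $e_\sigma$ and $h_{\sigma,B}$ and the auxiliary names of the chains in items 2 and 3 are the *control names*. They do not occur in padded clauses. Informally, the CNF says that in some context each clause of $\Psi_s$ has a box whose junk is false.

Suppose that bracketings of the padded clauses have been chosen. A box $B$ for $\alpha$ is *tangled for $\sigma$* if it contains $\sigma$ and, in every chosen bracketing of $\mathit{pad}(B)$:

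- no literal of $\sigma(\alpha)$ is a child of the root;
- no two literals of $\sigma(\alpha)$ are siblings.

Every binary tree with at least two leaves has two sibling leaves. Hence, for a tangled box,
$$\text{both children of the root, and all disjunctions, of each chosen bracketing contain junk.}\tag{1}$$

A frame is *$K$-robust* if, for every choice of between one and $K$ bracketings of each padded clause, there is $\sigma\in\Sigma$ such that every clause of $\Psi_s$ has two boxes tangled for $\sigma$.

**Example 3.1.** Let $\alpha=\{x,\neg y\}$ and $B_x=B_y=\{1,2\}$, and choose the bracketing
$$x^1\sqcup\big(g_B\sqcup(\neg y^1\sqcup(x^2\sqcup\neg y^2))\big).$$
The box is not tangled if $\sigma(x)=1$ or if $\sigma(x)=\sigma(y)=2$. It is tangled if $\sigma(x)=2$ and $\sigma(y)=1$. ◁

Robust frames give the following results, which are proved in Section 4.

**Theorem 3.2.** *There are $\varepsilon>0$ and an infinite family of unsatisfiable CNFs of width at most 21 with the following properties. If $F$ is a member of length $N$ and $P$ is any 1-presentation of $F$, then:*

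1. *$F$ has a resolution refutation of width at most 21 with $O(N)$ steps, and $P$ has a closed tableau with cuts of size $O(N)$;*
2. *every cut-free closed tableau for $P$ has size at least $2^{N^\varepsilon}$.*

**Theorem 3.3.** *Given $s\ge2$ and $K\ge1$, one can construct, in time polynomial in $s$ and $K$, an unsatisfiable CNF $F$ of length $N=\Theta(K^5s^{30})$ such that, for every $K$-presentation $P$ of $F$:*

1. *$F$ has a resolution refutation with $O(N)$ steps, and $P$ has a closed tableau with cuts of size $O(N)$;*
2. *every cut-free closed tableau for $P$ has size at least $(8/7)^s$.*

For $K=s$, this gives the lower bound $2^{\Omega(N^{1/35})}$ against $\Theta(N^{1/35})$ bracketings per clause.

**Corollary 3.4.** *The lower bounds of both theorems hold for the number of nodes of every tableau for $\mathit{KB}(P)$ in the calculus $C_{\mathcal{SHI}}$ of [13].*

**Remark 3.5.** Some limit on the number of bracketings is necessary. We recall why, in the case of bounded width treated in [2].

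Let $P$ contain all bracketings of all clauses of $F$. For a clause $\eta$, let $X_\eta$ consist of all bracketings of the non-empty clauses $\gamma\setminus\eta'$ with $\gamma\in F$ and $\eta'\subseteq\eta$. Then $X_\emptyset=P$.

Suppose that $\eta$ is a resolvent on $x$ and includes no clause of $F$. Starting from $X_\eta$, split all its concepts $x\sqcup D$ in turn. Each left branch thins to $X_\eta\cup\{x\}$, and the last right branch gives $X_{\eta\cup\{x\}}$. From $X_\eta\cup\{x\}$, split all concepts $\neg x\sqcup D$. The left branches close, and we reach $X_{\eta\cup\{\neg x\}}$. Now thin to the sets for the two premises.

If $\eta\cup\{x\}$ includes a clause of $F$, then $x\in X_\eta$ and the first phase is skipped. If $\eta\cup\{\neg x\}$ does, then $X_\eta\cup\{x\}$ is already closed. So each resolution step costs $O(|F|)$ nodes. ◁

## 4 Proofs of the Upper and Lower Bounds

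### 4.1 Upper Bounds

We use the following *chain derivation*. Suppose we have the clauses $\eta\cup\{\neg z_j\}$ for all $j$, and $\eta'\cup\delta$ for all $\delta\in\mathit{Ch}(z_1,\dots,z_m)$, where $\eta\cup\eta'$ is a clause without names of the chain. Resolve on each $z_j$ and then on $y_1,\dots,y_{m-1}$. This derives $\eta\cup\eta'$ in $2m-1$ steps, and all resolvents have width at most $|\eta\cup\eta'|+2$.

**Lemma 4.1.** *$\Phi_s$ and $\Psi_s$ have resolution refutations with $O(M)$ steps, of width at most 6 and 13 respectively.*

*Proof.* We derive all clauses of $\mathit{Ch}_v$, row by row. Let $v$ have predecessors $u,w$, and let $\delta\in\mathit{Ch}_v$. For each $j$, a chain derivation along $\mathit{Ch}_u$ gives $\{\neg p_{w,j}\}\cup\delta$. One more, along $\mathit{Ch}_w$, gives $\delta$. At the apex, a final chain derivation gives the empty clause. This takes $O(s^3)$ steps per vertex and has width at most 6.

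For $\Psi_s$, consider a step of this refutation that derives $\eta$ from $\eta_0\cup\{x\}$ and $\eta_1\cup\{\neg x\}$. Each $\alpha\in\eta^\oplus$ is a union $\alpha_0\cup\alpha_1$ with $\alpha_i\in\eta_i^\oplus$. It follows in three steps from
$$\alpha_0\cup\{x_0,x_1\},\quad\alpha_1\cup\{x_0,\neg x_1\},\quad\alpha_0\cup\{\neg x_0,\neg x_1\},\quad\alpha_1\cup\{\neg x_0,x_1\},$$
which belong to the translations of the premises. So each step becomes at most $3\cdot2^6$ steps of width at most 13. ◁

**Lemma 4.2.** *Let $F=F(\Sigma,\mathcal B)$ have length $N$ and width $w$. Then $F$ has a resolution refutation with $O(N)$ steps and width at most $\max(w,14)$. For every $K$, every $K$-presentation $P$ of $F$ has a closed tableau with cuts of size $O(N)$.*

*Proof.* Fix $\sigma\in\Sigma$. For each box $B$ for $\alpha$ that contains $\sigma$, resolve away the junk of $\mathit{pad}(B)$ using item 4. This gives $\sigma(\alpha)\cup\{\neg h_{\sigma,B}\}$. A chain derivation using item 3 then gives $\sigma(\alpha)\cup\{\neg e_\sigma\}$. The $\sigma$-copy of the refutation of $\Psi_s$ now yields $\{\neg e_\sigma\}$. After doing this for all $\sigma$, a chain derivation using item 2 gives the empty clause.

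Item 3 has at least $M$ clauses for each $\sigma$, so the number of steps is $O(N)$. The width bound follows from Lemma 4.1 and the bound for chain derivations.

For the tableau, take a node with label $P\cup\{\overline\ell\mid\ell\in\eta\}$ for each line $\eta$ of the refutation. If $\eta$ is a resolvent on $x$, apply $(\mathit{cut})$ to $x$, with the nodes of the two premises as successors. If $\eta\in F$, split one of its bracketings completely. This takes $2|\eta|-1$ nodes, and all branches close. ◁

### 4.2 Lower Bounds

Call a set of pyramid vertices *reachable* if it can be obtained from $\emptyset$ by the following moves, without ever having more than $s$ vertices: remove a vertex, or add a vertex all of whose predecessors are present. Cook [6] proved that placing a pebble on the apex of a pyramid with $n$ bottom vertices requires at least $n$ pebbles. So no reachable set contains the apex.

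The next lemma says that $\Phi_s$ is dynamically satisfiable in the sense of [10].

**Lemma 4.3.** *There is a non-empty family $\mathcal H$ of consistent sets of literals, closed under subsets, with the following property. For all $\pi\in\mathcal H$ with $|\pi|<s$ and all $\gamma\in\Phi_s$, there is $\ell\in\gamma$ with $\pi\cup\{\ell\}\in\mathcal H$.*

*Proof.* Let $\mathcal H$ consist of all subsets of the sets
$$\bigcup_{v\in Q}T_{v,i(v)}\ \cup\ \{\neg p_{v,j}\mid v\notin Q\text{ or }j\ne i(v)\},\tag{2}$$
where $Q$ is reachable and $i:Q\to\{1,\dots,s\}$. These sets are consistent.

Let $\pi$ be a subset of (2) with $|\pi|<s$. Remove from $Q$ every $v$ with $\pi\cap T_{v,i(v)}=\emptyset$. Then $Q$ is still reachable, $\pi$ is still a subset of (2), and $|Q|<s$.

If $\gamma$ is one of the unit clauses for the apex, its literal belongs to (2). Otherwise $\gamma$ comes from a vertex $v$ and a clause $\delta\in\mathit{Ch}_v$. If some predecessor $u$ of $v$ is outside $Q$, take the literal of $\gamma$ of the form $\neg p_{u,j}$.

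In the remaining case, all predecessors of $v$ are in $Q$. If $v\notin Q$, add it and choose $i(v)$ with $\neg p_{v,i(v)}\notin\pi$. Both operations are possible, since $|Q|<s$ and $|\pi|<s$, and $\pi$ remains a subset of (2). Now take $\ell\in\delta\cap T_{v,i(v)}$. ◁

**Lemma 4.4.** *Let $(\Sigma,\mathcal B)$ be a $K$-robust frame for $\Psi_s$, and let $P$ be a $K$-presentation of $F(\Sigma,\mathcal B)$. Every cut-free closed tableau for $P$ has at least $(8/7)^s$ nodes.*

*Proof.* Suppose there is a smaller one. We will find a path in it that never closes.

By robustness, fix $\sigma\in\Sigma$ and *select*, for each $\alpha\in\Psi_s$, two boxes tangled for $\sigma$. From now on, junk means junk for $\sigma$.

*Step 1: owners.* For a name $x$ of $\Phi_s$, the $\sigma$-copies of the four literals on $x_0,x_1$ have *owner* $x$.

A *piece* of a selected box $B$ is a disjunction that is a proper subconcept of a bracketing of $\mathit{pad}(B)$ in $P$. By (1), it contains a junk literal of $B$. By (F2), that literal occurs in the padded clause of no other box containing $\sigma$. So each piece belongs to exactly one selected box. Its *owner* is the clause $\alpha$ of that box. No other concept has an owner.

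*Step 2: random choices.* Make the following uniform choices, independently for different owners.

- For a name $x$ of $\Phi_s$, choose one literal $\lambda_x$ among the four on $x_0,x_1$.
- For $\alpha\in\Psi_s$, declare one of its two selected boxes *active* and the other *idle*. Then choose a *mode* in $\{1,2\}$ and, independently, a junk literal $\zeta_\alpha$ of the idle box.

The following concepts are *forbidden*:

- the complements of the literals $\sigma(\lambda_x)$;
- for $\alpha$ in mode 1, the pieces of its idle box that contain more than half of the junk of that box;
- for $\alpha$ in mode 2, the pieces of its idle box that do not contain $\zeta_\alpha$.

A literal with an owner is forbidden with probability $1/4$. A piece with more than half of the junk of its box is forbidden with probability at least $1/4$, through mode 1. Any other piece is forbidden with probability at least $1/8$, through mode 2. Each of these events depends only on the choices for the owner.

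Thus a label whose concepts have at least $s$ different owners avoids all forbidden concepts with probability at most $(7/8)^s$. By the union bound, we can fix the choices so that
$$\text{every label without forbidden concepts has fewer than $s$ owners.}\tag{3}$$

*Step 3: a partial assignment.* Assign truth values as follows.

- All literals $\sigma(\lambda_x)$ are true.
- The junk of each active box is false. The junk of every other box containing $\sigma$ is true.
- The name $g_B$ is true for each box $B$ not containing $\sigma$.
- The name $e_\sigma$ and the names $h_{\sigma,B}$ with $B$ active are true. All other names $e_{\sigma'}$ and $h_{\sigma',B}$ are false.
- In the chain of item 2 and the chains of item 3 for $\sigma$, the auxiliary names are set according to $T_i$, where $z_i$ is the true name of the chain.

This is consistent by (F2). Every clause of $F(\Sigma,\mathcal B)$ now has a true literal, except possibly the padded clauses of active boxes. Call a concept of $P$ *critical* if it has no true literal.

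Once $\lambda_x$ is true, a literal $\ell$ on $x=x_0\oplus x_1$ is equivalent to a literal on the remaining name among $x_0,x_1$. Let $\hat\ell$ be the $\sigma$-copy of that literal. Its name is unassigned. We have:
$$\text{a critical concept from a box for $\alpha\in\gamma^\oplus$ contains $\hat\ell$ for every $\ell\in\gamma$.}\tag{4}$$
Indeed, $\alpha$ contains no $\lambda_x$. So the assignment falsifying $\alpha$ makes $\lambda_x$ true for every name $x$ of $\gamma$. It also makes each $\ell\in\gamma$ false. Hence the literal equivalent to $\ell$ is false and belongs to $\alpha$.

*Step 4: settled concepts.* In each non-critical $C\in P$, choose a true literal as its *target*:

- If $C$ comes from the idle box of $\alpha$ in mode 1, take a junk literal in a child of $C$ that contains at most half of the junk. One exists by (1).
- If $C$ comes from the idle box of $\alpha$ in mode 2, take $\zeta_\alpha$.
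- If $C$ comes from a box $B$ that is not selected, take $g_B$.
- Otherwise, take any true literal.

The subconcepts of $C$ that contain its target, including $C$ itself, are called *settled*.

We claim that no settled concept is forbidden. A settled literal is true, so it is not forbidden. Suppose that a settled disjunction $E$, obtained from $C\in P$, is a piece of an idle box $B$. Then:

- $C$ does not come from items 2–4, since every disjunction there contains a control name;
- $C$ does not come from an unselected box $B'$, since $E$ would contain $g_{B'}$;
- $C$ does not come from another selected box, by Step 1.

So $C$ is a bracketing of $\mathit{pad}(B)$, and $E\ne C$ because a piece omits some literal. In mode 1, $E$ lies in a child with at most half of the junk. In mode 2, $E$ contains $\zeta_\alpha$. In both cases $E$ is not forbidden, which proves the claim.

*Step 5: the path.* A *guide* is a partial map $\tau$ from owners to literals on the names of $\Phi_s$ such that:

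- the range of $\tau$ belongs to the family $\mathcal H$ of Lemma 4.3;
- $\tau(x)$, if defined, is a literal on $x$;
- $\tau(\alpha)$, if defined, belongs to the clause $\gamma$ with $\alpha\in\gamma^\oplus$.

A concept is *guided* by $\tau$ if it is a literal $\widehat{\tau(x)}$, or a piece of the active box of some $\alpha$ that contains $\widehat{\tau(\alpha)}$. A node is *safe* if, for some guide, each concept in its label is settled, critical or guided. The root is safe with the empty guide.

Consider a safe node. Critical and guided concepts are not forbidden, and neither are settled ones. By (3), the label has fewer than $s$ owners. Restrict $\tau$ to these owners. It still witnesses safety, and its range now has fewer than $s$ elements.

The node is not closed by $(\bot)$: its settled literals are true, and its guided literals lie on distinct unassigned names. If its rule is $(\mathit{thin})$, its successor is safe. So suppose that $(\sqcup)$ is applied to a concept $E$.

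If $E$ is settled, one of its children is settled, and the corresponding successor is safe.

Otherwise $E$ is a critical concept or a guided piece, and it comes from the active box of some $\alpha\in\gamma^\oplus$. If $\tau(\alpha)$ is undefined, then $E$ is critical, and we define $\tau(\alpha)\in\gamma$ by Lemma 4.3. Put $\ell=\tau(\alpha)$. By (4) or by the definition of a guided piece, $E$ contains $\hat\ell$. Let $E'$ be the child of $E$ containing $\hat\ell$.

- If $E'$ is a disjunction, it is a guided piece.
- If $E'=\hat\ell$, put $\tau(x)=\ell$, where $x$ is the name of $\ell$. This leaves the range unchanged. It agrees with any earlier value of $\tau(x)$, because the range is consistent.

In both cases the successor for $E'$ is safe.

Every safe node therefore has a safe successor. This is impossible in a finite acyclic graph. ◁

### 4.3 Robust Frames

We begin with boxes in which every $B_x$ has two elements. We identify the restriction of a context to the $k$ names of a clause with a point of $U^k$. Whether a box is tangled for a context depends on the context only through this point.

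**Lemma 4.5.** *Suppose that $|B_x|=2$ for all $x$ and that one bracketing of $\mathit{pad}(B)$ is chosen. Then $B$ is tangled for some point of $\prod_xB_x$.*

*Proof.* Form a graph on $\mathit{pad}(B)\setminus\{g_B\}$ by joining the two copies of each literal and joining sibling literals. It is a union of two matchings, so it is bipartite.

The bracketing has at least three leaves, so at most one literal is a child of the root. Color the graph properly in black and white so that this literal, if it is a vertex, is black. The white vertices contain exactly one copy of each literal, no child of the root, and no two siblings. They determine the required point. ◁

The following counting form of Erdős's box theorem [9] is standard.

**Lemma 4.6.** *Let $S\subseteq U^k$ have density $\nu$, and let $u_1,u_1',\dots,u_k,u_k'$ be independent uniform elements of $U$. Then $\prod_j\{u_j,u_j'\}\subseteq S$ with probability at least $\nu^{2^k}$.*

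*Proof.* For $k=1$ this is clear. For $k>1$, consider
$$\{w\in U^{k-1}\mid (u_1,w)\in S\text{ and }(u_1',w)\in S\}.$$
By the Cauchy–Schwarz inequality, its expected density is at least $\nu^2$. Apply the induction hypothesis and the convexity of $r\mapsto r^{2^{k-1}}$. ◁

We need enough boxes for every dense set to include one, but few enough for (F2) to hold. A random choice achieves both.

**Lemma 4.7.** *For every $s\ge2$, the CNF $\Psi_s$ has a 1-robust frame in which all sets $B_x$ have two elements and $|\Sigma|,|\mathcal B|\le s^{O(1)}$.*

*Proof.* Put
$$\mu=\frac1{8M},\qquad t=4\mu^{-1024},\qquad d=2^{11}Mt,$$
and take a prime $q$ with $80d^2\le q\le160d^2$. Let $U=\mathbb F_q$, and identify $V$ with a subset of $\mathbb F_q$. Let $\Sigma_0$ be the set of contexts given by polynomials of degree less than 10. The restriction of a uniform $\sigma\in\Sigma_0$ to any $k\le10$ names is uniform in $U^k$.

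For each $\alpha\in\Psi_s$, of width $k$ say, and each $b\in\{0,1\}$, perform $tq^k$ trials. All trials are independent. A trial picks independent uniform $u_x,u_x'\in U$ for each name $x$ of $\alpha$. If $u_x\ne u_x'$ for all $x$, it adds a new box with $B_x=\{u_x,u_x'\}$ to a set $\mathcal B_{\alpha,b}$. Let $\mathcal B$ be the disjoint union of these sets. We show that the following hold together with positive probability.

**(a)** *For all $\alpha$ and $b$, every $S\subseteq U^k$ of density at least $\mu$ includes $\prod_xB_x$ for some $B\in\mathcal B_{\alpha,b}$.*

By Lemma 4.6, a trial produces such a box with probability at least
$$\mu^{1024}-10/q\ \ge\ 2/t.$$
For a fixed $S$, all trials fail with probability at most $\exp(-2q^k)$. There are $2^{q^k}$ sets $S$ and $2M$ pairs $(\alpha,b)$. So (a) fails with probability at most $2M\exp(-q)<1/2$.

**(b)** *At least half of the contexts in $\Sigma_0$ satisfy (F2).*

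Fix $\sigma$. A trial for a clause of width $k$ produces a box containing $\sigma$ with probability at most $(2/q)^k$. The sum of these bounds over all trials is at most $d$. The probability that the trial produces a box which contains $\sigma$ and has a prescribed copy $x^u$ among its junk names is at most $(2/q)^k/q$.

A box has at most 10 copies among its junk names, and its name $g_B$ is not shared. Summing over pairs of distinct trials, we see that $\sigma$ violates (F2) with probability at most $10d^2/q\le1/8$. By Markov's inequality, (b) fails with probability at most $1/4$.

Fix $\mathcal B$ satisfying (a) and (b). Let $\Sigma$ be the set of contexts in $\Sigma_0$ that satisfy (F1) and (F2).

Now choose any one bracketing of each padded clause. Let $S_{\alpha,b}\subseteq U^k$ be the set of points for which no box of $\mathcal B_{\alpha,b}$ is tangled. By Lemma 4.5, it includes $\prod_xB_x$ for no $B\in\mathcal B_{\alpha,b}$. By (a), its density is less than $\mu$. Hence the fraction of contexts in $\Sigma_0$ that restrict to a point of some $S_{\alpha,b}$ is less than $2M\mu=1/4$.

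By (b), one of the other contexts satisfies (F2). Every clause of $\Psi_s$ has two boxes tangled for this context, one for each $b$. In particular, the context satisfies (F1) and belongs to $\Sigma$. Thus $\Sigma\ne\emptyset$, and $(\Sigma,\mathcal B)$ is a 1-robust frame.

Finally, $|\Sigma|\le q^{10}$ and $|\mathcal B|\le2Mtq^{10}$, and both bounds are polynomial in $s$. ◁

With larger boxes, no randomness is needed.

**Lemma 4.8.** *For $s\ge2$ and $K\ge1$, one can construct in time polynomial in $s$ and $K$ a $K$-robust frame for $\Psi_s$ such that $F(\Sigma,\mathcal B)$ has length $\Theta(K^5M^6)$.*

*Proof.* Take a prime $q$ with $12KM<q\le24KM$. Let $U=\mathbb F_q^2$, and identify $V$ with a subset of $\mathbb F_q$. Let $\Sigma$ consist of the $q^4$ contexts
$$\sigma(x)=u+xu'\qquad(u,u'\in U).$$
Assign pairwise non-parallel non-zero vectors $d_{\alpha,b}\in U$ to the $2M$ pairs $(\alpha,b)\in\Psi_s\times\{0,1\}$.

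For each such pair, call two contexts equivalent if their difference is $x\mapsto(r+xr')d_{\alpha,b}$ for some $r,r'\in\mathbb F_q$. For each equivalence class, with representative $\sigma$, create one box for $\alpha$ with
$$B_x=\sigma(x)+\mathbb F_q\,d_{\alpha,b}.$$
Since $\alpha$ has at least two names, the contexts of $\Sigma$ contained in this box are exactly those of the class. So each context lies in exactly one box for each pair $(\alpha,b)$, which gives (F1). Lines through $\sigma(x)$ in different directions meet only in $\sigma(x)$, which gives (F2).

Fix a box and one bracketing of its padded clause, and let $\sigma$ be uniform in its class. The values $\sigma(x)$ are uniform in the lines $B_x$ and pairwise independent. At most one literal is a child of the root, and it lies in $\sigma(\alpha)$ with probability at most $1/q$. There are at most $5q$ pairs of sibling literals other than $g_B$, and each pair lies in $\sigma(\alpha)$ with probability at most $1/q^2$.

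With at most $K$ bracketings, the box therefore fails to be tangled with probability at most $6K/q$. For uniform $\sigma\in\Sigma$, the probability that one of its $2M$ boxes is not tangled is at most $12KM/q<1$. So the frame is $K$-robust.

The length of $F(\Sigma,\mathcal B)$ is dominated by item 4 and is $\Theta(q^4\cdot M\cdot q)=\Theta(K^5M^6)$. ◁

### 4.4 The Main Results

*Proof of Theorem 3.2.* Take $F(\Sigma,\mathcal B)$ for the frames of Lemma 4.7. Padded clauses have at most $2\cdot10+1$ literals, and all other clauses have at most 4. The length $N$ satisfies $s\le N\le s^c$ for a constant $c$. Lemma 4.2 gives the first assertion. Lemma 4.4 gives the lower bound $(8/7)^s$, which exceeds $2^{N^\varepsilon}$ for $\varepsilon=1/(2c)$ and all sufficiently large $s$. ◁

*Proof of Theorem 3.3.* Combine Lemmas 4.8, 4.2 and 4.4 with $M=\Theta(s^5)$. ◁

*Proof of Corollary 3.4.* By the main theorem of [13], the root of a $C_{\mathcal{SHI}}$-tableau for an unsatisfiable knowledge base receives the status $\mathsf{unsat}$.

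There are no conjunctions or roles in $\mathit{KB}(P)$. A state of the tableau therefore has the clash-free label of its predecessor and no successors, so it never receives that status. Every node with status $\mathsf{unsat}$ thus either contains complementary literals, or was expanded by the disjunction rule and has only successors that received this status earlier. These nodes form a cut-free closed tableau for $P$. ◁

## 5 Conclusions

We have shown that cuts on concept names can reduce a closed tableau from exponential to linear size, even if the cut-free prover may choose a bracketing of every clause and reuse arbitrary subsets of labels. Unlike the separations in [3, 8], ours holds for graphs. Unlike the one in [14], it is exponential, holds for binary disjunction under every choice of one bracketing per clause, and needs only clauses of bounded width. The hard knowledge bases contain no roles, so the loss comes from the Boolean rules, which the calculus of [13] shares with the usual cut-free calculi for weaker description logics. It does not affect the worst-case optimality of these calculi.

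The exponent in Theorem 3.2 is very small, and we have not tried to optimize it. We do not know whether the width 21 can be lowered to 3, or whether the bounded-width family can be made explicit.
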